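# Generic Identifiability and Canonical Forms of Black-Box Rational Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two types of black-box classes of single-input, input-affine rational systems of dimension at least two are studied. In the first type the state variables form a strongly connected network and every equation has its own denominator. In the second type there is one denominator, the state set is a variety which is smooth also at infinity, and the degree of the numerators is sufficiently large. It is proven that, for coefficients outside a proper algebraic set, the response map of an algebraically controllable system determines its equations within the class. The output map may be any unknown continuous function for which the response is not constant. For the first type only the order, the scales and the origins of the individual state variables remain free. For the second type the state remains free only up to an automorphism of the projective closure of the variety. For the fully parametrized classes on $\mathbb R^n$ this yields canonical forms with free coefficients, valid outside a proper algebraic set.

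## I. INTRODUCTION

This paper determines which black-box rational systems have the same response map as a generic one.

The question comes from system identification. A black-box model is specified by a state set and by degree bounds, and all its coefficients are estimated from data. One must then know which coefficient vectors cannot be distinguished. Realization theory says that minimal systems with the same response map are related by a change of state. If the output maps are rational then this change is algebraic, and if they are unknown it is a priori only analytic. Realization theory does not say which changes of state respect the degree bounds.

The main result, Theorem 5.10, is that generically only the obvious ones do. As an instance, consider

$$
\frac{dx_i}{dt}=\frac{p_i(x)+r_i(x)\,u}{q_i(x)},\quad i=1,\dots,n,\qquad y=h(x), \tag{1}
$$

where $n\ge2$, $\deg p_i,\deg r_i\le d$, $\deg q_i\le e$, and $d,e\ge1$. Assume that the coefficients avoid a certain proper algebraic set, that the reachable set is Zariski dense, and that $h$ is continuous. Let a second system (1), with the same $n,d,e$ and with arbitrary coefficients, initial state and output map, have the same nonconstant response. Then its state variables are those of the first system, permuted, rescaled and shifted. Thus one sensor with an unknown characteristic determines each hidden state variable individually. Not even the linear changes of basis of linear system theory remain.

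The theorem also covers strongly connected networks and systems on smooth varieties. Among systems with algebraically independent coefficients, the response determines the graph, respectively the variety. Theorem 5.11 provides the canonical forms.

Section II discusses earlier work and states the problem. Section III introduces the model classes and Section IV the canonical forms. Section V contains the theorems and their proofs.

## II. PROBLEM FORMULATION

Two minimal linear systems with the same response differ by a linear change of state. This is why a linear canonical form can be written with finitely many free coefficients.

For analytic systems, Sussmann [5] proved that a minimal realization is unique up to a diffeomorphism. The realization theory of rational systems was developed by Bartosiewicz [2], by Wang and Sontag [3], and by Němcová and van Schuppen [4]. There, algebraically controllable and rationally observable realizations are unique up to a birational map. In [1], Němcová and van Schuppen propose an observable canonical form, motivated by black-box modeling, and list its use in system identification as a topic for further research. The transformation to that form does not preserve degree bounds. It therefore does not tell whether a given black-box class is identifiable.

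The state isomorphism was made into a test for identifiability by Vajda, Godfrey and Rabitz [6], who noted that it turned out to be linear in all their examples. Vajda and Rabitz [7] obtained linearity for a class of homogeneous systems. General algebraic tests are given in [8], [9], [10]. They are applied to one model at a time, with a parametrized output map. Rational systems in a generalized controller form are treated in [11]. Unknown observation maps are studied for particular models in [12], and latent differential equations by means of causal representation learning in [13]. A count of parameters cannot settle the question, because generic local identifiability does not imply generic global identifiability even for linear networks [14].

The earlier result closest in spirit is that of Albertini and Sontag [15]. Under genericity conditions, the response of a recurrent neural network determines its weights up to permutations and sign changes. That result concerns a fixed activation function and a linear output map.

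**Problem 2.1.** Consider the input-affine rational systems with a given state set and given degree bounds. For a generic such system with an unknown output map, determine all systems of the class with the same response map. Formulate a canonical form which stays inside the class.

Several ideas used below are borrowed.

- The orbit of a product system is used as in [5], [16], and generic accessibility goes back to Lobry [17].
- The invariants of Proposition 5.3 are those of Cartan's equivalence method [18].
- The distinction between invariant and transversal divisors belongs to the birational theory of foliations [19]. Generic algebraic vector fields without poles are studied in [20], [21].
- Derivations of the field of constants are a standard means to study fields of definition [22].

The main new step is Proposition 5.6. The denominators create non-isolated and degenerate singularities, and a change of state might blow these up to hypersurfaces. The proposition excludes this without analyzing the singularities, by comparing two constant values of the input.

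## III. RATIONAL SYSTEMS

Varieties are taken over $\mathbb C$, and systems evolve on their real points. A *hypersurface* is an irreducible subvariety of codimension one. Rational vector fields are identified with $\mathbb C$-linear derivations of the function field, and $\partial_i$ denotes the $i$-th coordinate vector field. A reference for algebraic geometry is [23].

**Definition 3.1.** A *network class* is given by integers $n\ge2$ and $d,e\ge1$, and by sets $N_i\subseteq\{1,\dots,n\}$ with $i\in N_i$. The graph with an arrow $j\to i$ for each $j\in N_i$ is required to be strongly connected. Put $X=\mathbb C^n$ and $\bar X=(\mathbb P^1)^n$.

A *coefficient vector* $\theta$ consists, for each $i$, of polynomials $p_i,r_i,q_i$ in the variables $x_j$, $j\in N_i$, with $\deg p_i,\deg r_i\le d$, $\deg q_i\le e$ and $q_i\ne0$. Its vector fields are

$$
f=\sum_i\frac{p_i}{q_i}\,\partial_i,\qquad g=\sum_i\frac{r_i}{q_i}\,\partial_i .
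$$

The complete graph gives the systems (1).

**Definition 3.2.** Let $\bar X\subseteq\mathbb P^N$ be a smooth irreducible projective variety of dimension $n\geq2$, defined by real equations, which meets the hyperplane at infinity transversally in $D$. Put $X=\bar X\setminus D$.

Let $A_m$ be the space of regular functions on $X$ with a pole of order at most $m$ along $D$. Let $V_m$ be the space of regular vector fields on $X$ which, in local coordinates with $D=\{z_1=0\}$, have the form

$$
z_1^{1-m}\,(a_1z_1\partial_1+a_2\partial_2+\dots+a_n\partial_n),\qquad a_j\ \text{regular}. \tag{2}
$$

These are the global sections of the rank $n$ bundle $\mathcal E_m=T_{\bar X}(-\log D)\otimes\mathcal O((m-1)D)$.

A *variety class* is given by such a variety and by integers $e\ge1$ and $d\ge2$ for which $\mathcal E_{d-1}$ is generated by its global sections. A coefficient vector is $\theta=(p,r,q)\in V_d\times V_d\times A_e$ with $q\neq0$. Its vector fields are $f=p/q$ and $g=r/q$.

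By Serre's theorem the condition on $d$ holds for all large $d$. Since $A_1V_{d-1}\subseteq V_d$, it implies that $\mathcal E_d$ is also generated by its global sections. For $X=\mathbb C^n$, the spaces $A_m$ and $V_m$ consist of the polynomials and the polynomial vector fields of degree at most $m$, and every $d\ge2$ is allowed.

For a class $\mathcal C$ of either type, $\Theta$ denotes the set of complex coefficient vectors and $K$ the function field of $X$. Given $\theta$, the set where no denominator vanishes is denoted by $X^\circ$. The components of $X\setminus X^\circ$ are called *polar*.

Fix a finitely generated field $k_0\subset\mathbb R$ over which the class is defined, and linear coordinates on $\Theta$ defined over $k_0$. For a network class one may take $k_0=\mathbb Q$. Call $\theta$ *generic* if its coordinates are algebraically independent over $k_0$. Almost all real coefficient vectors are generic. The objects of a second class are marked by a prime.

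**Definition 3.3.** Fix an input set $U\subseteq\mathbb R$ with at least two elements. A *system* of the class $\mathcal C$ consists of a real $\theta\in\Theta$, an open set $M$ of real points of $X^\circ$, an initial state $x_0\in M$, and a function $h:M\to\mathbb R$. Its equations are

$$
dx/dt=f(x)+g(x)u,\qquad x(0)=x_0,\qquad y=h(x).
$$

A piecewise-constant input $u:[0,T]\to U$ is *admissible* if the solution exists in $M$ on $[0,T]$. The *response map* assigns $h(x(T))$ to $u$. The system is *algebraically controllable* if its reachable states are Zariski dense in $X$.

Two systems are *response-map equivalent* if their response maps agree on the inputs admissible for both. They *share a nonconstant response* if, in addition, this common restriction is not constant.

**Definition 3.4.** Let $\mathcal L$ be the Lie algebra generated by $f$ and $g$. A point $x\in X^\circ$ is *accessible* if the values at $x$ of the elements of $\mathcal L$ span the tangent space. It is *full* if their 1-jets at $x$ span the space of all 1-jets of vector fields, which has dimension $n+n^2$.

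Both conditions are Zariski open in $(\theta,x)$. Both are invariant under the flows of elements $v\in\mathcal L$. Indeed, the pull-back of $w$ by such a flow depends analytically on the time $t$ and has the Taylor series $\sum_j t^j\operatorname{ad}_v^jw/j!$.

The following known results will be used.

**(F1)** (Nagano [24].) An orbit of a family of real or complex analytic vector fields is an immersed submanifold. Its tangent spaces are spanned by the Lie algebra of the family.

**(F2)** (Krener [25].) Let the Lie algebra of a family of real vector fields span every tangent space. Then, for every $T>0$, each point lies in the closure of the interior of the set reachable from it in time at most $T$.

**(F3)** (Purity of the branch locus and Abhyankar's lemma [26].) Let $\pi$ be a finite surjective map from an irreducible normal variety to a smooth variety. If $\pi$ is unramified along every hypersurface, then it is étale, that is, an unramified covering. If it is branched only over a smooth hypersurface, then in local holomorphic coordinates it has the form $(t,z)\mapsto(t^m,z)$.

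**(F4)** ([23, III.7.9].) On an irreducible normal projective variety of dimension at least two, the support of an effective ample divisor is connected.

## IV. CANONICAL FORMS

As in [1], a *canonical form* for an equivalence relation on a set is a subset which meets each equivalence class in exactly one element. The unavoidable equivalences are described first.

**Definition 4.1.** Let $\theta\in\Theta$ and $\theta'\in\Theta'$ belong to classes of the same type. A *local conjugacy* is a biholomorphic map $\Phi$ between nonempty connected open subsets of $X^\circ$ and $X'^\circ$ such that $\Phi_*f=f'$ and $\Phi_*g=g'$. It is called *elementary* in the following cases.

1. For network classes: there are a permutation $\sigma$ and constants $a_i\ne0$, $b_i$, $c_i\neq0$ such that
$$
\Phi_{\sigma(i)}(x)=a_ix_i+b_i,\qquad q'_{\sigma(i)}\circ\Phi=c_iq_i .
$$
2. For variety classes: $\Phi$ extends to an isomorphism $\bar X\to\bar X'$ which maps $X$ onto $X'$, and $q'\circ\Phi=cq$ for a constant $c\neq0$.

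An isomorphism as in case 2 is induced by a linear map $A'_1\to A_1$. For $X=X'=\mathbb C^n$ it is an affine map.

Let $G$ be the linear algebraic group which acts on $\Theta$ by those state transformations of Definition 4.1 that preserve the class, and by multiplying a denominator and its numerators by a common constant. Its dimension is $3n$ for a network class and $1+\dim\operatorname{Aut}(\bar X,D)$ for a variety class. The *number of essential parameters* of the class is

$$
\kappa(\mathcal C)=\dim\Theta-\dim G .
$$

**Definition 4.2.** (a) Consider the network class of the complete graph. A system is *normalizable* if the numbers $r_i(x_0)$ are nonzero and the ratios $p_i(x_0)/r_i(x_0)$ are distinct. It is *normalized* if

$$
x_0=0,\qquad q_i(0)=r_i(0)=1\ \text{ for all } i,\qquad p_1(0)<\dots<p_n(0).
$$

(b) Consider a variety class with $X=\mathbb C^n$, and let $J$ be the Jacobian matrix of $p$ at $x_0$. A system is *normalizable* if the vectors $J^{j}r(x_0)$, $0\le j<n$, are linearly independent. With $\mathbf e_1,\dots,\mathbf e_n$ the standard basis, it is *normalized* if

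$$
x_0=0,\qquad q(0)=1,\qquad r(0)=\mathbf e_1,\qquad J\mathbf e_j=\mathbf e_{j+1}\ \ (j<n).
$$

Exactly one real element of $G$ transforms a normalizable system into a normalized one. In both cases one translates $x_0$ to the origin and makes the denominators equal to one there. In case (a) the scales are then fixed by $g(0)=(1,\dots,1)$, and the order by the ratios. In case (b) the linear part is fixed by taking the vectors $J^jr(0)$ as a basis.

**Example 4.3.** For $n=2$ and $d=e=1$, the normalized systems of case (a) are

$$
\frac{dx_i}{dt}=\frac{a_i+a_{i1}x_1+a_{i2}x_2+(1+b_{i1}x_1+b_{i2}x_2)u}{1+c_{i1}x_1+c_{i2}x_2},\qquad x(0)=0,\quad a_1<a_2 .
$$

By the results below, these fourteen coefficients are generically determined by any nonconstant response through a continuous output map.

**Example 4.4.** Some restrictions are necessary. For $n=1$ and $d=e+2$, the systems (1) are preserved by all Möbius transformations of the state. For every $n$, the systems (1) with $q_1=\dots=q_n$ are preserved by all linear transformations. Hence an exceptional set of coefficients cannot be avoided.

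## V. THE THEOREMS

The proof has three stages.

1. A shared response produces a local conjugacy, and this conjugacy is algebraic (5.1–5.3).
2. An algebraic conjugacy between two generic systems is elementary (5.4–5.8).
3. A count of transcendence degrees removes the assumption that the second system is generic (5.9).

**Proposition 5.1.** *Let two systems $s$ and $s'$ with $n'\le n$ share a nonconstant response. Assume that $x_0$ is full and that $h$ is continuous. Then $n'=n$, and there is a local conjugacy, real on real points, which maps $x_0$ to $x_0'$.*

*Proof.* Let $O\subseteq M\times M'$ be the orbit of $z_0=(x_0,x_0')$ under $(f,f')$ and $(g,g')$, with projections $\pi$ and $\pi'$. All points of $\pi(O)$ are full, so $\pi$ is a submersion by (F1). The projection $\pi'$ intertwines the flows. Hence $\mathcal N=\ker d\pi'$ is a subbundle of $TO$ which is invariant under the flows. The map $d\pi$ is injective on $\mathcal N$.

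Suppose that $\mathcal N\ne0$. Let $R$ be the interior, in $O$, of the set reachable from $z_0$. On $R$ one has $h\circ\pi=h'\circ\pi'$. Thus $h\circ\pi$ is constant along curves in $R$ tangent to $\mathcal N$.

Take $z\in R$ and put $x=\pi(z)$. For every real matrix $A$ there is a $v\in\mathcal L$ which vanishes at $x$ and has linear part $A$. The same combination of brackets, formed in the product system, is a vector field on $O$. For small $t$ its flow moves $z$ to a point $z_t\in R$ with

$$
\pi(z_t)=x,\qquad d\pi(\mathcal N_{z_t})=\exp(tA)\,d\pi(\mathcal N_z).
$$

Hence there are points $z^1,\dots,z^n\in R$ above $x$ and vectors $\zeta_j\in\mathcal N_{z^j}$ whose projections form a basis of $T_xM$.

Extend $\zeta_j$ to a local section of $\mathcal N$. Flowing a suitable $(n-1)$-dimensional submanifold through $z^j$ along $\zeta_j$ gives a submanifold of $R$ which projects diffeomorphically onto a neighborhood of $x$. The projection of $\zeta_j$ from this submanifold is a vector field near $x$, and $h$ is constant along its integral curves. These $n$ vector fields are independent at $x$. Composing their flows shows that $h$ is constant near $x$.

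So $h\circ\pi$ is locally constant on $R$. Let $u$ be admissible for both systems. By (F2) there are points of $R$ converging to $z_0$. The trajectories with input $u$ from these points stay in $R$, so $h\circ\pi$ has equal values at their two ends. By continuity the response to $u$ equals $h(x_0)$. This contradicts the assumption.

Therefore $\mathcal N=0$ and $n\le\dim O\le n'\le n$. Both projections are local analytic diffeomorphisms. The complexification of $\pi'\circ\pi^{-1}$ near $x_0$ is the required conjugacy. ∎

For fixed denominators, let $k$ be the field generated over $k_0$ by their coefficients. Let $W$ be the vector space of all vector fields $f$ of the class with these denominators. It has a basis $w_1,w_2,\dots$ defined over $k$. The numerator coefficients are the coordinates of $(f,g)\in W^2$.

**Proposition 5.2.** *Fix any nonzero denominators, and let the numerator coefficients be algebraically independent over $k$.*

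*(a) There is a full point.*

*(b) The points of $X^\circ$ which are not accessible form a set of codimension at least two.*

*(c) Let $\theta$ be generic, let $E$ be a polar hypersurface, and let $t$ be the denominator which vanishes on $E$. Then $t$ has a simple zero along $E$, and $tf$ and $tg$ are regular along $E$. The functions $t\,f(t)$ and $t^2[f,g](t)$ have order zero along $E$.*

*Proof.* For a variety class put $N_i=\{1,\dots,n\}$. Consider first the affine vector fields

$$
\Lambda=\sum_i\lambda_iz_i\partial_i,\qquad a=\sum_ia_i\partial_i+\sum_i\sum_{j\in N_i\setminus\{i\}}a_{ij}z_j\partial_i ,
$$

where the $\lambda_i$ are positive and linearly independent over $\mathbb Q$. The terms of $a$ are eigenvectors of $\operatorname{ad}_\Lambda$ with distinct eigenvalues. So each term lies in the Lie algebra generated by $a$ and $\Lambda$.

If no coefficient of $a$ vanishes, then brackets along paths of the graph give all $z_j\partial_i$ with $j\ne i$. Together with $\Lambda$ these generate all linear vector fields, so the origin is full.

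If at most one coefficient vanishes, then the origin is accessible, because $[\partial_j,z_j\partial_i]=\partial_i$. A general two-dimensional space $\Pi$ of fields $a$ contains no nonzero element with two vanishing coefficients. So the origin is accessible for $(a,\Lambda)$ whenever $0\ne a\in\Pi$.

Now fix $x\in X^\circ$. There are local coordinates $z$ centered at $x$, and elements of $W$ of the form

$$
\omega_i=\partial_i+O(|z|),\qquad \omega_{ij}=z_j\partial_i+O(|z|^2)\quad(j\in N_i).
$$

For a network class this is clear. For a variety class take $z_j\in A_1$ and use $A_1V_{d-1}\subseteq V_d$. Define $a_\varepsilon,\Lambda_\varepsilon\in W$ by replacing the terms $\partial_i$ by $\varepsilon\omega_i$ and the terms $z_j\partial_i$ by $\omega_{ij}$. In the coordinates $z/\varepsilon$ these fields converge, with all derivatives, to $a$ and $\Lambda$ as $\varepsilon\to0$. Hence $x$ is full for some pair in $W^2$. The existence of a full point is a Zariski-open condition on $W^2$ defined over $k$. This proves (a).

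Let $B_x\subsetneq W^2$ be the algebraic set of pairs for which $x$ is not accessible. It is invariant under scaling either field and under exchanging the two fields. Suppose that it has a component of codimension one. After an exchange if necessary, that component is given by a polynomial $P(f,g)$ which is homogeneous of positive degree in $f$.

The unit sphere of $\Pi$ is compact. So for small $\varepsilon\ne0$ one has $(a_\varepsilon,\Lambda_\varepsilon)\notin B_x$ for all nonzero $a\in\Pi$. But the binary form $a\mapsto P(a_\varepsilon,\Lambda_\varepsilon)$ has a nontrivial zero. This contradiction shows that $B_x$ has codimension at least two for every $x$. The same then holds for the nonaccessible locus in $X^\circ\times W^2$, and for its generic fiber over $W^2$. This proves (b).

In (c), the zero divisors of generic denominators are reduced and irreducible by Bertini's theorem, and they are distinct. For a network class this uses $|N_i|\ge2$. So $tf$ and $tg$ are regular along $E$ for all pairs in $W^2$, and so is

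$$
t^2[f,g](t)=[tf,tg](t).
$$

It suffices to find one pair for which the two functions do not vanish identically on $E$. Take $f=\eta/t$ and $g=b\,\eta/t$. The two functions are then $\eta(t)$ and $\eta(b)\eta(t)$. For $t=q_i$ choose $\eta=\partial_i$ and $b=x_i$. For a variety class choose $\eta\in V_{d-1}$ and $b\in A_1$ such that $\eta(t)$ and $\eta(b)$ are nonzero at a smooth point of $E$. ∎

A *correspondence* between $\theta$ and $\theta'$ is a field $L$ with $\mathbb C$-embeddings of $K$ and $K'$ which has the following properties. It is generated by the two subfields and is finite over each of them. The unique extensions of $f$ and $f'$ to derivations of $L$ coincide, and so do those of $g$ and $g'$.

Suppose that $\theta$ has a full point. Choose iterated brackets $v_1,\dots,v_n$ of $f$ and $g$ which are independent over $K$. For every iterated bracket $\ell$ write

$$
\ell=\sum_jb_{\ell,j}v_j,\qquad b_{\ell,j}\in K .
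$$

Let $I_\theta\subseteq K$ be the field generated over $\mathbb C$ by the functions $b_{\ell,j}$. Let $\mathfrak a_\theta$ be the ideal of polynomial relations among them. When two coefficient vectors are compared, the same bracket expressions are used for both.

**Proposition 5.3.** *Let $\theta$ have a full point, and let $n'=n$.*

*(a) The field $K$ is finite over $I_\theta$. A $\mathbb C$-linear derivation of a finite extension of $K$ which commutes with $f$ and $g$ is zero.*

*(b) If $\Phi$ is a local conjugacy from $\theta$ to $\theta'$, then $\mathfrak a_\theta=\mathfrak a_{\theta'}$, and $K$ and $\Phi^*K'$ generate a correspondence.*

*(c) If $v'_1,\dots,v'_n$ are independent and $\mathfrak a_\theta=\mathfrak a_{\theta'}$, then there is a correspondence between $\theta$ and $\theta'$.*

*Proof.* (a) Take a full point at which the $v_j$ are independent. Some element $\sum b_jv_j$ of $\mathcal L$ vanishes there and has an invertible linear part. This linear part is $\sum v_j\otimes db_j$. So $b_1,\dots,b_n\in I_\theta$ are algebraically independent. A derivation which commutes with $f$ and $g$ commutes with all brackets. It therefore annihilates $I_\theta$, and hence every algebraic extension of $I_\theta$.

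(b) One has $b'_{\ell,j}\circ\Phi=b_{\ell,j}$. So the ideals agree. In the field of meromorphic functions on the domain of $\Phi$, both $K$ and $\Phi^*K'$ are finite over $I_\theta$.

(c) Expanding $[f,\ell]$ gives

$$
f(b_{\ell,j})=b_{[f,\ell],j}-\sum_ib_{\ell,i}\,b_{[f,v_i],j},
$$

and similarly for $g$. Hence the isomorphism $I_\theta\to I_{\theta'}$ given by $b_{\ell,j}\mapsto b'_{\ell,j}$ respects both derivations. Embed $K$ and $K'$ in an algebraic closure of this common subfield, and take the field they generate. ∎

Some terminology on valuations is needed next. A *divisor* of a function field $L$ is the order of vanishing $\nu$ along a hypersurface $E$ of some smooth variety with function field $L$. Let $\mathcal O_\nu$ be its valuation ring, and let $\nu(t)=1$. If $L=K$, then the closure $Z$ of the image of $E$ in $\bar X$ is the *center* of $\nu$. The local ring of $\bar X$ at any point of $Z$ is contained in $\mathcal O_\nu$. If $Z$ is a hypersurface, then $\nu$ is the order along $Z$ and is identified with $Z$.

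Call $\nu$ *transversal* to a rational vector field $v$ if $v(t)\ne0$ and $v/v(t)$ maps $\mathcal O_\nu$ into itself. This means that the integral curves cross $E$ at its general points. The condition does not depend on the choice of $t$. It is unchanged when $v$ is multiplied by a nonzero rational function. Writing $a\neq0$ as a power of $t$ times a unit, one finds for a transversal divisor that

$$
\frac{v(a)}{a}\in\frac{v(t)}{t}\,\big(\nu(a)+t\,\mathcal O_\nu\big). \tag{3}
$$

In local coordinates, write $v=a_1t\partial_t+\sum_{j\ge2}a_j\partial_{z_j}$. Transversality says that $a_1$ has strictly smaller order than every other $a_j$. A finite extension of fields has the form $(t,z)\mapsto(t^m,z)$ at a general point of a divisor, and this multiplies all orders by $m$. Hence a divisor of a finite extension is transversal to $v$ if and only if the divisor below it is.

**Lemma 5.4.** *Let a divisor $\nu$ of $K$ be transversal to a vector field $v$ which is regular and nonzero at some point of the center $Z$. Then $Z$ is a hypersurface.*

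*Proof.* Near a general point of $Z$, the field $v$ has $n-1$ independent holomorphic first integrals. Pull them back to a neighborhood of a general point of $E$. They remain independent on a dense open set, because the map to $\bar X$ is birational. They are constant along integral curves which cross $E$. So their restrictions to $E$ are generically independent, and $\dim Z=n-1$. ∎

**Lemma 5.5.** *Let a divisor $\nu$ of $K$ be transversal to $v$. Let $\delta$ be a derivation of $K$ with $\delta(\mathbb C)\subseteq\mathbb C$ and $[\delta,v]=0$. Assume that $\delta\phi=0$ for some $\phi\ne0$ with $\nu(\phi)\ne0$. Then $\nu(\delta a)\ge\nu(a)$ for all $a\in K$.*

*Proof.* Assume that $\delta\neq0$. The ring $\mathcal O_\nu$ is a localization of a finitely generated $\mathbb C$-algebra. So $\nu$ is bounded below on $\delta(\mathcal O_\nu)$. It follows that the integers $\nu(\delta a)-\nu(a)$ have a minimum $c$.

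Put $\tilde v=\big(\nu(\phi)\,\phi/v(\phi)\big)\,v$. This derivation commutes with $\delta$. By (3),

$$
\nu\big(\tilde va-\nu(a)a\big)>\nu(a)\qquad\text{for all } a\ne0 .
$$

Choose $a$ at which the minimum is attained. Modulo terms of order greater than $\nu(\delta a)=\nu(a)+c$, one has

$$
\delta\tilde va\equiv\nu(a)\,\delta a,\qquad \tilde v\delta a\equiv(\nu(a)+c)\,\delta a .
$$

The left-hand sides are equal, so $c=0$. ∎

For a hypersurface $E$ of $X$, put $\epsilon(E)=2$ if $E$ is polar and $\epsilon(E)=1$ otherwise.

**Proposition 5.6.** *Let $\theta$ be generic. A divisor $\nu$ of $K$ is transversal to $f+\alpha g$ for infinitely many $\alpha\in\mathbb Q$ if and only if it is a hypersurface $E$ of $X$. In that case, for all but at most one $\alpha$, the field $v=f+\alpha g$ is transversal and $\nu(v(t)/t)=-\epsilon(E)$.*

*Proof.* Let $E$ be a hypersurface of $X$. If $E$ is not polar, then $f$ and $g$ are regular along $E$. By Proposition 5.2(b) they are not both tangent to $E$. So $v(t)$ has order zero for all but at most one $\alpha$. If $E$ is polar, the same holds for $t\,v(t)$ by Proposition 5.2(c). This proves one implication and the last statement.

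Conversely, let $\nu$ be transversal to $v=f+\alpha g$ and to $\hat v=f+\beta g$, where $\alpha\ne\beta$ are rational. The coordinates of $v$ and $\hat v$ in the basis $(w_j)$ are jointly algebraically independent over $k$. Let $k_1$ be generated over $k$ by the coordinates of $v$.

Suppose that the center $Z$ of $\nu$ has codimension at least two. By Lemma 5.4, $Z$ lies in the set of zeros and poles of $v$. This is a proper algebraic subset of $\bar X$ defined over $k_1$. On an affine chart which is defined over $k_0$ and meets $Z$, choose a nonzero regular function $\phi$, defined over $k_1$, which vanishes on that set. Then $\nu(\phi)>0$.

For each $j$, choose a derivation $\delta_j$ of $\mathbb C$ over $k_1$ which takes the value one on the $j$-th coordinate of $\hat v$ and the value zero on the others. Extend it to $K$ by letting it annihilate the functions defined over $k_0$. Then

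$$
\delta_j\phi=0,\qquad[\delta_j,v]=0,\qquad[\delta_j,\hat v]=w_j .
$$

By Lemma 5.5, $\delta_j$ maps every $t^m\mathcal O_\nu$ into itself. Put $m=\nu(\hat v(t))$. By transversality, $\hat v(\mathcal O_\nu)\subseteq t^m\mathcal O_\nu$. The third identity now gives

$$
w(\mathcal O_\nu)\subseteq t^m\mathcal O_\nu\qquad\text{for all } w\in W. \tag{4}
$$

Fix $z\in Z$, and let $\mathcal M$ be the module generated by $W$ over the local ring of $\bar X$ at $z$. Then (4) holds for all $w\in\mathcal M$. Moreover, $\mathcal M$ is generated by rational multiples of vector fields which are regular and nonzero at $z$.

- For a network class, $W$ is spanned by fields tangent to the factors of $(\mathbb P^1)^n$.
- For a variety class, $V_d$ generates $\mathcal E_d$. So by (2), $\mathcal M$ is generated by multiples of local coordinate fields.

Since $\hat v\in\mathcal M$ and $\nu(\hat v(t))=m$, one of these generators $w$ has $\nu(w(t))=m$. By (4), $\nu$ is transversal to $w$. This contradicts Lemma 5.4.

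So $\nu$ is a hypersurface of $\bar X$, and it remains to exclude the hypersurfaces at infinity. For a network class let $t=1/x_j$, and choose $i\ne j$ with $j\in N_i$. Then $\nu(v(t))=e-d+2$ and $\nu(v(x_i))=e-d$, so $\nu$ is not transversal to $v$. For a variety class, $p+\alpha r$ is a generic section of $\mathcal E_d$. Its coefficient $a_2$ in (2) does not vanish identically on $D$, so $D$ is not transversal to $v$. ∎

**Proposition 5.7.** *Let $L$ be a correspondence between generic $\theta$ and $\theta'$. Then $L$ is the function field of an affine variety $Y$ for which the induced maps $\pi:Y\to X$ and $\pi':Y\to X'$ are finite and étale. The two polar sets have the same preimage in $Y$.*

*Proof.* Transversality to $f+\alpha g$ can be tested in $L$. By Proposition 5.6, a divisor of $L$ lies over a hypersurface of $X$ if and only if it lies over a hypersurface of $X'$. The intersection of the valuation rings of these divisors is therefore the integral closure in $L$ both of $\mathbb C[X]$ and of $\mathbb C[X']$. Let $Y$ be the normal affine variety with this coordinate ring. Then $\pi$ and $\pi'$ are finite.

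Consider a hypersurface of $Y$, with valuation $\mu$ and local equation $t$. Let $m,m'$ be its ramification indices, and let $\epsilon,\epsilon'$ be the numbers attached to its two images. Take $v=f+\alpha g$ with $\alpha$ exceptional for neither image. By (3),

$$
c:=-\mu(v(t)/t)=m\epsilon=m'\epsilon' .
$$

Near a general point of the hypersurface, choose holomorphic coordinates $(t,z)$ with $v(z)=0$ and $v(t^c)=1$. To obtain them, straighten $v/v(t)$. Then replace $t$ by a $c$-th root of the time elapsed along the integral curves from $\{t=0\}$, which vanishes there to order $c$. In the same way choose coordinates $(\tilde t,\tilde z)$ on $X$ with $v(\tilde z)=0$ and $v(\tilde t^{\,\epsilon})=1$.

The function $\pi^*\tilde t^{\,\epsilon}-t^c$ is a holomorphic first integral which vanishes on $\{t=0\}$, so it is zero. Also, $\pi^*\tilde z$ depends only on $z$. Thus $\pi$ depends only on $(t^m,z)$. Likewise $\pi'$ depends only on $(t^{m'},z)$. The pair $(\pi,\pi')$ is generically injective, because $K$ and $K'$ generate $L$. Hence $m$ and $m'$ are coprime.

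Suppose that $\epsilon\ne\epsilon'$, say $\epsilon=2$ and $\epsilon'=1$. Then $m=1$ and $m'=2$. The field $[f',g']$ is regular along the image in $X'$. So its lift maps $\mathcal O_\mu$ into $t^{-1}\mathcal O_\mu$. But by Proposition 5.2(c), $[f,g]$ maps the relevant denominator to a function of order $-2$. This is a contradiction.

Therefore $\epsilon=\epsilon'$ and $m=m'=1$. The proposition follows from (F3). ∎

**Proposition 5.8.** *Let $L$ be a correspondence between generic coefficient vectors of two classes of the same type. Then $L=K=K'$, and the induced map $\Phi$ is elementary. Moreover $d=d'$ and $e=e'$.*

*Proof for network classes.* The space $\mathbb C^n$ is simply connected. So the coverings of Proposition 5.7 are isomorphisms, and $\Phi$ is a polynomial automorphism. It matches the polar hypersurfaces. Since the denominators are irreducible, $q'_{\sigma(i)}\circ\Phi=c_iq_i$ for a permutation $\sigma$ and constants $c_i\neq0$.

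The leading forms of $q'_1,\dots,q'_n$ have no common nontrivial zero. Indeed, this is an open condition, and it holds for the forms $x_i^{e'}$. Hence at least one $q'_j\circ\Phi$ has degree $e'\deg\Phi$, which gives $e=e'\deg\Phi$. By symmetry $e'=e\deg\Phi^{-1}$. So $\Phi$ is affine and $e=e'$.

On $\{q_i=0\}$ the field $q_if$ equals $p_i\partial_i$, which is not identically zero there. The same holds for the second system. Therefore the linear part of $\Phi$ maps $\partial_i$ to a multiple of $\partial_{\sigma(i)}$, and $\Phi$ is elementary. A comparison of the numerators gives $d=d'$.

*Proof for variety classes.* There are four steps.

*Step 1: on $Y$ one has $q'=cq$ for a constant $c\ne0$.* By Proposition 5.7, the function $q'/q$ has neither zeros nor poles on $Y$. Let $\bar Y$ be the normalization of $\bar X$ in $L$. The set $\bar Y\setminus Y$ is the preimage of $D$. It is smooth by (F3) and connected by (F4), hence irreducible. So $q'/q$ or its inverse is regular on the projective variety $\bar Y$, and is constant. It follows that also $p'=cp$ and $r'=cr$ on $Y$.

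*Step 2: in a correspondence of $\theta$ with itself, the two embeddings $\iota_1,\iota_2:K\to L$ coincide.* Let $p^{(j)},r^{(j)}$ be the lifts of $p,r$ through $\iota_j$. By Step 1,

$$
\iota_2q=c\,\iota_1q,\qquad p^{(2)}=c\,p^{(1)},\qquad r^{(2)}=c\,r^{(1)} .
$$

The generic section $p$ has finitely many zeros. It has a nondegenerate zero in $X$, because $V_d$ realizes all 1-jets at any point of $X$ and such a zero persists under perturbation. The eigenvalues of $p$ at its zeros in $X$ thus form a finite set with a nonzero element. Both coverings are étale and surjective, so this set is invariant under multiplication by $c$. Hence $c$ is a root of unity.

Let $a$ belong to the chosen basis of $A_e$. Choose a derivation $\delta$ of $\mathbb C$ over $k_0$ which annihilates the coefficients of $p$ and $r$ and satisfies $\delta q=a$. Extend it to $K$ as in Proposition 5.6, and then through $\iota_j$ to a derivation $\delta_j$ of $L$. Since $\delta c=0$, both $\delta_1$ and $\delta_2$ commute with $p^{(1)}$ and $r^{(1)}$. Their difference is $\mathbb C$-linear.

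The pair $(p,r)$ has a full point, by Proposition 5.2(a) with denominator one. So $\delta_1=\delta_2$ by Proposition 5.3(a). Applying this derivation to $\iota_2q=c\,\iota_1q$ gives $\iota_2a=c\,\iota_1a$. By linearity this holds for all $a\in A_e$. The choice $a=1$ gives $c=1$. Since $A_e$ generates $K$, the embeddings coincide.

*Step 3: $L=K=K'$.* Any embedding of $L$ over $K'$ into an algebraic closure of $L$ commutes with the extensions of $f$ and $g$. Its restriction to $K$ and the inclusion of $K$ therefore generate a correspondence of $\theta$ with itself. By Step 2 the embedding fixes $K$. Hence $K\subseteq K'$, and by symmetry $K=K'$. So $\Phi$ identifies $X$ with $X'$.

*Step 4: $\Phi$ extends to $\bar X$.* Let $\nu'$ be the order along $D'$. Its center on $\bar X$ lies in $D$. At a point of that center, write $p$ in the form (2) with $m=d$, using algebraic local coordinates which vanish at the point.

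A generic section of the globally generated rank $n$ bundle $\mathcal E_d$ has no zero on $D$, since $\dim D=n-1$. So some $a_j$ is a unit at the point. Put $b=z_1$ if $j=1$, and $b=1+z_j$ otherwise. Then

$$
\nu'(p(b)/b)=(1-d)\,\nu'(z_1).
$$

On the other hand, the form (2) of $p'=cp$ along $D'$ gives $\nu'(p(b)/b)\ge1-d'$. Hence $(d-1)\nu'(z_1)\le d'-1$, where $\nu'(z_1)\geq1$. By symmetry, and because $d\ge2$, it follows that $d=d'$ and $\nu'(z_1)=1$.

For $a\in A_m$ the function $z_1^ma$ is regular at the chosen point, so $\nu'(a)\ge-m$. Thus $A_m\subseteq A'_m$, and equality holds by symmetry. The space $A_1=A_1'$ embeds both $\bar X$ and $\bar X'$ in projective space, with the same image. So $\Phi$ is elementary. Finally, $q'=cq$ gives $e=e'$. ∎

Call $\theta\in\Theta$ *rigid with respect to $\mathcal C'$* if it has a full point and every local conjugacy from $\theta$ to any $\theta'\in\Theta'$ is elementary.

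**Proposition 5.9.** *Let $\mathcal C$ and $\mathcal C'$ have the same type and the same dimension, and let $\kappa(\mathcal C')\le\kappa(\mathcal C)$. There is a nonzero real polynomial $P$ on $\Theta$ such that every $\theta$ with $P(\theta)\ne0$ is rigid with respect to $\mathcal C'$.*

*Proof.* Choose $k_0$ so that both classes are defined over it. Let $\theta$ first be generic. The ideal $\mathfrak a_\theta$ is a subspace of a vector space with a basis of monomials. So it has a smallest field of definition $F$ containing $k_0$, and $F\subseteq k_0(\theta)$.

Put $m=\operatorname{trdeg}_Fk_0(\theta)$. Choose an automorphism $\tau$ of $\mathbb C$ over $F$ such that $\tau\theta$ has transcendence degree $m$ over $k_0(\theta)$. Then $\tau\theta$ is generic, and $\mathfrak a_{\tau\theta}=\tau\mathfrak a_\theta=\mathfrak a_\theta$. Propositions 5.3(c) and 5.8 give $\tau\theta\in G\theta$. This orbit is defined over $k_0(\theta)$, so $m\le\dim G$. Consequently

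$$
\operatorname{trdeg}_{k_0}F\ge\kappa(\mathcal C). \tag{5}
$$

Let $\Phi$ be a local conjugacy from $\theta$ to an arbitrary $\theta'\in\Theta'$. Then $\theta'$ has a full point. Its stabilizer in $G'$ is finite. Indeed, by Proposition 5.3(a) a one-parameter subgroup of the stabilizer acts trivially on the state, and a nontrivial scaling does not fix nonzero denominators.

Hence there is a $\gamma\in G'$ such that $\gamma\theta'$ has transcendence degree $\dim G'$ over $k_0(\theta')$. By Proposition 5.3(b), $\mathfrak a_\theta=\mathfrak a_{\theta'}=\mathfrak a_{\gamma\theta'}$. So $F$ is contained both in $k_0(\theta')$ and in $k_0(\gamma\theta')$. With (5),

$$
\operatorname{trdeg}_{k_0}k_0(\gamma\theta')\ \ge\ \operatorname{trdeg}_{k_0}F+\dim G'\ \ge\ \kappa(\mathcal C')+\dim G'=\dim\Theta' .
$$

Thus $\gamma\theta'$ is generic. By Propositions 5.3(b) and 5.8, $\gamma\circ\Phi$ is elementary, and so is $\Phi$. Hence every generic $\theta$ is rigid.

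To pass to an open set, consider the tuples $(\theta,x,\theta',x')$ with $x$ and $x'$ accessible. By (F1), a local conjugacy with $x\mapsto x'$ exists if and only if the Lie algebra of the product system has rank $n$ at $(x,x')$; compare [16]. Its germ is then unique, because its graph is a piece of the orbit. The rank condition is algebraic by Hilbert's basis theorem.

The maps of Definition 4.1 form an algebraic family. Therefore the tuples for which the conjugacy exists and is not elementary form a constructible set defined over $k_0$. By Chevalley's theorem its projection to $\Theta$ is constructible. Add the algebraic set of those $\theta$ which have no full point. The union contains all nonrigid $\theta$, because full points are dense whenever they exist. It contains no generic point. So it lies in the zero set of a nonzero polynomial over $k_0$. ∎

**Theorem 5.10.** *Let $\mathcal C$ and $\mathcal C'$ be two network classes or two variety classes, with $n'\le n$. Let $s$ be an algebraically controllable system of $\mathcal C$ with a continuous output map. Let $s'$ be a system of $\mathcal C'$, with any initial state and any output map, which shares a nonconstant response with $s$. Assume one of the following.*

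*(i) One has $\kappa(\mathcal C')\le\kappa(\mathcal C)$, as for instance when $\mathcal C'=\mathcal C$, and $\theta$ lies outside a proper algebraic set which depends only on the two classes. No condition is imposed on $\theta'$.*

*(ii) Each of $\theta$ and $\theta'$ is generic in its own class.*

*Then $n'=n$, and there is a real elementary conjugacy $\Phi$ from $\theta$ to $\theta'$ with $\Phi(x_0)=x_0'$. One has $h'(\Phi(x))=h(x)$ at every state $x$ reached with an input admissible for both systems. In case (ii), moreover, $d=d'$, $e=e'$, and the two graphs, respectively the pairs $(\bar X,D)$ and $(\bar X',D')$, are isomorphic.*

*Proof.* In case (i) with $n'=n$, take the exceptional set of Proposition 5.9. If $n'<n$, take a proper algebraic set containing all $\theta$ without a full point; it exists by Proposition 5.2(a). In every case $\theta$ then has a full point.

The points which are not full form a proper algebraic subset of $X^\circ$, invariant under the flows. By algebraic controllability it does not contain $x_0$. Proposition 5.1 gives $n'=n$ and a local conjugacy $\Phi$ with $\Phi(x_0)=x_0'$.

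In case (i), $\Phi$ is elementary by Proposition 5.9. In case (ii), this and the last statement follow from Propositions 5.3(b) and 5.8; the graph is read off from the variables which occur in the denominators. The map $\Phi$ is real because it is real on an open set of real points. It maps trajectories to trajectories, which gives the identity for the output maps. ∎

**Theorem 5.11.** *Let $\mathcal C$ be one of the classes of Definition 4.2. Consider its systems with a nonconstant rational output map of any degree, with $M$ the set of all real points of $X^\circ$ at which that map is regular. Let $S$ be the set of those systems which are normalizable and algebraically controllable, and whose coefficient vector is rigid with respect to $\mathcal C$.*

*(a) The pairs $(\theta,x_0)$ excluded by these conditions lie in a proper algebraic set. Among the normalized systems, the excluded values of the free coefficients also lie in a proper algebraic set.*

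*(b) No considered system outside $S$ is response-map equivalent to a system in $S$.*

*(c) The normalized systems in $S$ are a canonical form for response-map equivalence on $S$.*

*Proof.* (a) A full initial state gives algebraic controllability by (F2). By Proposition 5.9, the pairs with $\theta$ rigid and $x_0$ full contain a nonempty Zariski-open set. Normalizability is a nonempty Zariski-open condition as well. This proves the first statement. The union of the $G$-translates of the resulting open set is again open and consists of such pairs. It contains a normalized pair, which proves the second statement.

(b), (c) Let $s\in S$ be equivalent to a considered system $s'$. As in the proof of Theorem 5.10, $x_0$ is full. Sufficiently short inputs with two fixed values are admissible for both systems. By (F2) they reach an open set of states, so the shared response is not constant.

Proposition 5.1 and rigidity give a real elementary conjugacy $\Phi$ with $\Phi(x_0)=x_0'$. The identity $h'\circ\Phi=h$ holds on an open set, and hence as an identity of rational functions. So $s'$ is the transform of $s$ by a real element of $G$.

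Conversely, such transformations preserve the response map and the set $S$. This proves (b), and shows that the equivalence classes in $S$ are the real orbits of $G$. By the remark following Definition 4.2, each orbit contains exactly one normalized system. ∎

Apart from the output map, the canonical form of Definition 4.2(a) has $2n\binom{n+d}{n}+n\binom{n+e}{n}-2n$ free coefficients. That of Definition 4.2(b) has $2n\binom{n+d}{n}+\binom{n+e}{n}-n^2-1$.

## VI. CONCLUDING REMARKS

The results are generic, and the exceptional algebraic set has not been described explicitly. A model with further structure, such as an input which enters only one equation, may lie inside that set. An explicit test for rigidity would therefore be useful. The theorems also assume exact knowledge of the response map. The conditioning of the canonical coefficients under finite and noisy data remains to be studied.

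## REFERENCES

[1] J. Němcová and J. H. van Schuppen, "An observable canonical form for a rational system on a variety," arXiv preprint, May 2018.

[2] Z. Bartosiewicz, "Rational systems and observation fields," *Systems Control Lett.*, vol. 9, 1987.

[3] Y. Wang and E. D. Sontag, "Algebraic differential equations and rational control systems," *SIAM J. Control Optim.*, vol. 30, 1992.

[4] J. Němcová and J. H. van Schuppen, "Realization theory for rational systems: Minimal rational realizations," *Acta Appl. Math.*, vol. 110, 2010.

[5] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Systems Theory*, vol. 10, 1977.

[6] S. Vajda, K. R. Godfrey, and H. Rabitz, "Similarity transformation approach to identifiability analysis of nonlinear compartmental models," *Math. Biosci.*, vol. 93, 1989.

[7] S. Vajda and H. Rabitz, "State isomorphism approach to global identifiability of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 34, 1989.

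[8] L. Ljung and T. Glad, "On global identifiability for arbitrary model parametrizations," *Automatica*, vol. 30, 1994.

[9] J. Němcová, "Structural identifiability of polynomial and rational systems," *Math. Biosci.*, vol. 223, 2010.

[10] H. Hong, A. Ovchinnikov, G. Pogudin, and C. Yap, "Global identifiability of differential models," *Comm. Pure Appl. Math.*, vol. 73, 2020.

[11] A. S. Bazanella, M. Gevers, D. Coutinho, and R. Rui, "Identifiability and excitation of a class of rational systems," manuscript, 2014.

[12] T. E. Loman, A. P. Browning, and R. E. Baker, "Structural functional identifiability of unknown differential equation observation maps," arXiv:2611.22018, 2026.

[13] A. Trenta, R. Massidda, D. Bacciu, and S. Magliacane, "Identifying ODEs from unstructured data with causal representation learning," arXiv:2609.37083, 2026.

[14] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

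[15] F. Albertini and E. D. Sontag, "For neural networks, function determines form," *Neural Networks*, vol. 6, 1993.

[16] A. J. Krener, "On the equivalence of control systems and the linearization of nonlinear systems," *SIAM J. Control*, vol. 11, 1973.

[17] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, vol. 22, 1972.

[18] P. J. Olver, *Equivalence, Invariants, and Symmetry*. Cambridge University Press, 1995.

[19] M. Brunella, *Birational Geometry of Foliations*. Springer, 2015.

[20] S. C. Coutinho and J. V. Pereira, "On the density of algebraic foliations without algebraic invariant sets," *J. Reine Angew. Math.*, vol. 594, 2006.

[21] R. Jaoui, "Generic planar algebraic vector fields are strongly minimal and disintegrated," *Algebra Number Theory*, vol. 15, 2021.

[22] A. Buium, *Differential Function Fields and Moduli of Algebraic Varieties*, Lecture Notes in Math. 1226. Springer, 1986.

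[23] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[24] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

[25] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[26] A. Grothendieck, *Revêtements étales et groupe fondamental (SGA 1)*, Lecture Notes in Math. 224, Exposés X, XII, XIII. Springer, 1971.
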